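\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\plan}[2]{\mathcal{T}(#1,#2)}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\dive}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Quasi-Contractive Semigroups with Finite Speed\\
Do Not Split Mass in Dimension at Least Two}
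\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \textsl{measure control} may assign several velocities to the mass sitting at
one point. We ask whether this freedom survives in a well-posed evolution.
Consider a semigroup on the compactly supported probability measures of the
Euclidean space $\R^n$, $n\ge2$. Suppose that it moves mass with locally
bounded speed, and that its local Lipschitz constants for a Wasserstein
distance $W_p$, $1\le p<\infty$, tend to $1$ as $t\to0$. We prove that it acts
by push-forward under Lipschitz maps, and that its Lipschitz estimate holds
along every transport plan. In particular, it never splits an atom. Nothing is
assumed about a generator.

There are two consequences for Lipschitz control systems with compact control
set in dimension $n\ge2$. If the velocity sets are convex, every
quasi-contractive semigroup of trajectories of a measure control is also
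produced by a deterministic mean-field feedback. For continuous measure
controls, we obtain a necessary and sufficient condition for the existence of
such a semigroup. Finally, the threshold $1$ is exact for $p=1$: splitting is
possible with Lipschitz constant $1+\eps$, for every $\eps>0$.

\medskip
\noindent\textbf{MSC~2020:} 34H05, 35R06, 47H20, 49Q22.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A classical feedback selects one control value at each state. When the state is
uncertain, its probability distribution is carried along by the closed-loop
flow, and a Dirac mass remains a Dirac mass. The \textsl{measure differential
equations} (MDEs) of Piccoli~\cite{P} go beyond this picture, since the mass at
a point receives a whole distribution of velocities. On the real line this
gives well-posed evolutions in which an atom spreads out with finite speed.

\textsl{Measure controls} are the control-theoretic form of this idea; see the
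paper of Garavello, Gong, and Piccoli~\cite{GGP} and its references. Those
authors show that a measure control satisfying a Lipschitz condition generates
a semigroup $S$ with
\begin{equation}
\label{eq:intro}
W_1(S_t\mu,S_t\nu)\le e^{Kt}\,W_1(\mu,\nu),
\end{equation}
where $K$ depends on bounds for the supports and for the time. This estimate is
the notion of well-posedness used in the theory. Here we study the converse
problem: which evolutions satisfy~\eqref{eq:intro}, if the measure control is
allowed to be completely arbitrary? In particular, is there a well-posed
diffusion with finite speed in the plane?

The known generation results start from hypotheses on the vector field:
\cite{P} constructs semigroups under a Lipschitz condition and proves their
uniqueness once the short-time evolution of sums of Dirac masses is prescribed;
\cite{PR} adds sources; \cite{CCDP} relates MDEs to nonlocal continuity
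equations and shows that different schemes may select different solutions;
\cite{CSS1} generates semigroups from dissipative fields in the distance $W_2$.
The closest work is that of Cavagnari, Savar\'e, and Sodini~\cite{CSS2}. For
$W_2$, they prove that demicontinuous deterministic dissipative fields are
dissipative along all plans, that maximal fields with the latter property have
Lagrangian flows, and that such fields can be built from a core of discrete
measures. We borrow from them the idea of moving discrete configurations along
collision-free paths, which exist when $n\ge2$, while keeping track of the mean
velocities of the atoms; see also~\cite{Parker}. Lavenant and
Savar\'e~\cite{LS} study transport representations of transformations of
measures that are assumed not to split mass.

Our main result, Theorem~\ref{thm:structure}, derives the absence of splitting
from stability alone. Let $n\ge2$ and $1\le p<\infty$. Let $S$ be a semigroup
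with finite speed whose local Lipschitz constants for $W_p$ tend to $1$ as
$t\to0$, at any rate. Then $S_t\mu$ is the image of $\mu$ under a Lipschitz
map, and the stability estimate holds along every plan. Thus, outside the line,
no hypothesis on a measure control with compact control set can
reconcile~\eqref{eq:intro} with the splitting of mass. For convex velocity
sets, the same semigroup is produced by a deterministic mean-field feedback
(Theorem~\ref{thm:feedback}). For continuous measure controls we characterize
the existence of a semigroup satisfying~\eqref{eq:intro}, and show that it
forces all weak solutions to be unique (Theorem~\ref{thm:generation}). Since no
generator is involved, the main result also applies to flux-limited diffusion
(Corollary~\ref{cor:rhe}). For $p=1$ it is sharp: by Theorem~\ref{thm:sharp},
mass can split if $e^{Kt}$ is replaced by any constant larger than $1$.

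The difficulty is that the mean velocity of an atom says nothing about whether
the atom spreads. Moreover, once it has spread, the trajectory has left the
class of discrete measures. We compare the spread-out mass with a very small
swarm of equal atoms placed at its center. For a suitable swarm, the spreading
of its own atoms becomes negligible, and their mean velocities rule out any
expansion of the original mass. When $p=1$, a second and still smaller swarm
accounts for the mass that stays at the center.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:families}
contains the comparison just described. In Section~\ref{sec:atoms} a blow-up
argument shows that atoms persist, and Section~\ref{sec:structure} proves the
main theorem. Sections~\ref{sec:feedback} and~\ref{sec:generation} draw the
consequences for measure controls, while Section~\ref{sec:sharp} gives the
examples. Standard facts on Wasserstein distances are collected in
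Appendix~\ref{sec:appendix}.

\section{Measure Controls and Semigroups}
\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm and $B_R$ for the closed ball of
radius $R$ centered at $0$. The set of compactly supported probability measures
on $\R^n$ is $\PP_c$, and $\PP_R$ consists of those supported in $B_R$. The set
of plans between $\mu$ and $\nu$ is $\plan\mu\nu$. An exponent
$1\le p<\infty$ is fixed throughout. We set $J(x)=|x|^{p-2}x$ for $x\ne0$ and
$J(0)=0$. By convexity,
\begin{equation}
\label{eq:convex}
|x+y|^p\ge|x|^p+p\,J(x)\cdot y\qquad\text{for all }x,y\in\R^n.
\end{equation}

\subsection{Measure Controls}

As in~\cite{GGP}, we consider a system
\begin{equation}
\label{eq:system}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in U,
\end{equation}
and the following hypotheses.
\begin{enumerate}[label=\textbf{(H-\arabic*)},align=left]
\item\label{H1} $U$ is a compact metric space.
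\item\label{H2} $f\colon\R^n\times U\to\R^n$ is Lipschitz continuous, with
constant $L_f$.
\item\label{H3} Each set $F(x)=\{f(x,u):u\in U\}$ is convex.
\end{enumerate}

\begin{definition}
A \textbf{measure control} is a map $\tilde u\colon\PP_c\to\PP(\R^n\times U)$
such that $\tilde u[\mu]$ has first marginal $\mu$. It is \textbf{continuous}
if its restriction to each $\PP_R$ is narrowly continuous. It is
\textbf{deterministic} if $\tilde u[\mu]=(\id,\kappa[\mu])_\#\mu$ for some
Borel maps $\kappa[\mu]\colon\R^n\to U$.
\end{definition}

The $\mathcal W$-continuous measure controls of~\cite{GGP} are continuous in
this sense. Disintegrating $\tilde u[\mu]=\mu\otimes_x\tilde u[\mu]_x$, we
define the mean velocity
\[
b[\mu](x)=\int_U f(x,u)\dd\tilde u[\mu]_x(u)\qquad\text{for $\mu$-a.e. }x.
\]

\begin{definition}
A \textbf{trajectory} of $\tilde u$ is a curve $t\mapsto\mu_t\in\PP_c$, with
supports uniformly bounded on bounded time intervals, such that for every
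$g\in C_c^\infty(\R^n)$ the function $t\mapsto\int g\dd\mu_t$ is locally
absolutely continuous and
\begin{equation}
\label{eq:weak}
\frac{\mathrm d}{\mathrm dt}\int g\dd\mu_t
=\int\nabla g(x)\cdot f(x,u)\dd\tilde u[\mu_t](x,u)\qquad\text{for a.e. }t.
\end{equation}
\end{definition}

\subsection{Semigroups with Finite Speed}

A semigroup is a family of maps $S_t\colon\PP_c\to\PP_c$, $t\ge0$, with
$S_0=\id$ and $S_{t+s}=S_tS_s$. It is a semigroup of trajectories of $\tilde u$
if every curve $t\mapsto S_t\mu$ is a trajectory of $\tilde u$.

\begin{definition}
A semigroup has \textbf{finite speed} if for all $R,T>0$ there is $M\ge1$,
called a speed bound for $(R,T)$, such that
\[
W_\infty(S_t\mu,S_s\mu)\le M|t-s|\qquad
\text{for all }\mu\in\PP_R,\ s,t\in[0,T].
\]
\end{definition}

Let $L_R(t)\in[0,\infty]$ be the Lipschitz constant of $S_t$ on $\PP_R$ for the
distance $W_p$. Our stability assumption is
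\begin{equation}
\label{eq:L}
\tag{L}
\limsup_{t\to0^+}L_R(t)\le1\qquad\text{for every }R>0.
\end{equation}
If $M$ is a speed bound for $(R,T)$, then $L_R(t)\le L_{R+MT}(t/k)^k$ for
$t\le T$ and all integers $k\ge1$. Hence finite speed and~\eqref{eq:L} imply
that $L_R$ is bounded on $[0,T]$, and that $S$ is continuous on
$[0,T]\times\PP_R$.

\begin{definition}
A semigroup is \textbf{quasi-contractive} if for all $R,T>0$ there is $K$ such
that $L_R(t)\le e^{Kt}$ on $[0,T]$.
\end{definition}

This is stronger than~\eqref{eq:L}. The Lipschitz semigroups of
\cite[Definition~4.2]{P} and~\cite{GGP}, extended to all times by iteration,
are quasi-contractive with $p=1$. Finite speed is automatic for control systems,
even if $\tilde u$ is not measurable.

\begin{prop}
\label{prop:speed}
Assume~\ref{H1} and~\ref{H2}, and choose $C$ with $|f(x,u)|\le C(1+|x|)$. If
$\mu_t$ is a trajectory of a measure control and $\mu_0\in\PP_R$, then, for
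$s,t\in[0,T]$,
\[
\mu_t\in\PP_{(1+R)e^{CT}},\qquad
W_\infty(\mu_t,\mu_s)\le C(1+R)e^{CT}|t-s|.
\]
\end{prop}

\begin{proof}
Let $\zeta$ be a finite sum of products $\chi(t)g(x)$, with
$\chi\in C_c^\infty(0,T)$ and $g\in C_c^\infty(\R^n)$. By~\eqref{eq:weak},
\[
\Bigl|\int_0^T\!\!\int\partial_t\zeta\dd\mu_t\dd t\Bigr|
\le\int_0^T\!\!\int|\nabla\zeta|\,C(1+|x|)\dd\mu_t\dd t.
\]
The Hahn--Banach theorem in the weighted $L^1$ space gives a Borel field $v$
with $|v(t,x)|\le C(1+|x|)$ and $\partial_t\mu_t+\dive(v\mu_t)=0$. By
Theorem~\ref{thm:superposition}, $\mu_t$ is the law of $Z_t$ for a random
integral curve $Z$ of $v$. Gronwall's lemma gives $1+|Z_t|\le(1+R)e^{Ct}$, and
both claims follow.
\end{proof}

\section{Nonexpansive Families}
\label{sec:families}

This section contains the two infinitesimal estimates on which the paper rests.
They do not use the semigroup law. We assume $n\ge2$ and consider maps
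$\Psi_h\colon\PP_c\to\PP_c$, defined for small $h>0$, such that
\begin{equation}
\label{eq:family}
W_\infty(\Psi_h\alpha,\alpha)\le Mh,\qquad
W_p(\Psi_h\alpha,\Psi_h\alpha')\le W_p(\alpha,\alpha')
\end{equation}
for all $\alpha,\alpha'\in\PP_c$.

Let $\nu$ be finitely supported and let $h$ be small. The closed balls of
radius $Mh$ around the atoms of $\nu$ are disjoint, and $\Psi_h\nu$ gives each
ball the mass of its atom. We call the restriction of $\Psi_h\nu$ to the ball
around $y$ the \textsl{cluster} of $y$, and write its barycenter as
$y+h\,b_h(y)$. Note that $|b_h(y)|\le M$.

\begin{prop}
\label{prop:exchange}
If $y$ and $y'$ are atoms of $\nu$ with the same mass, then, for all small $h$,
\[
(y-y')\cdot\bigl(b_h(y)-b_h(y')\bigr)\le2h^{1/3}.
\]
\end{prop}

\begin{proof}
Suppose $y\ne y'$ and let $\theta$ be their common mass. We exchange the two
atoms. Put $c=(y+y')/2$ and $\rho=h^{2/3}$, and choose a unit vector $e$
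orthogonal to $y-y'$. Let $A\colon[0,\ell]\to\R^n$ parametrize by arc length
the broken line from $y$ to $c+\rho e$ to $y'$, so that
\[
\ell^2=|y-y'|^2+4\rho^2.
\]
The path $A'=2c-A$ goes from $y'$ to $y$. For small $\rho$, a fixed point of
the open segment between $y$ and $y'$ is at distance at least a constant times
$\rho$ from both paths. A fixed point outside the closed segment is at distance
bounded below. Hence there is $c_0>0$, independent of $s$ and of small $h$,
such that $A(s)$ and $A'(s)$ are at distance at least $c_0\rho$ from each other
and from the remaining atoms. Define
\[
\nu_s=\nu-\theta\delta_y-\theta\delta_{y'}
+\theta\delta_{A(s)}+\theta\delta_{A'(s)}.
\]
Let $\Phi(s)$ and $\Phi'(s)$ be the barycenters of the clusters of $A(s)$ and
$A'(s)$ in $\Psi_h\nu_s$.

Let $|s-s'|\le h$. Since $h/\rho\to0$, for small $h$ we may apply
Proposition~\ref{prop:local} to $\Psi_h\nu_s$ and $\Psi_h\nu_{s'}$, with the
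closed balls of radius $(M+1)h$ around $A(s)$ and $A'(s)$. Together with
Jensen's inequality and~\eqref{eq:family}, it gives
\[
\theta|\Phi(s)-\Phi(s')|^p+\theta|\Phi'(s)-\Phi'(s')|^p
\le W_p^p(\nu_s,\nu_{s'})\le2\theta|s-s'|^p.
\]
Thus $(\Phi,\Phi')$ is $1$-Lipschitz on $[0,\ell]$ for the norm
$\bigl(\frac12|x|^p+\frac12|x'|^p\bigr)^{1/p}$. Since $\nu_\ell=\nu_0=\nu$, we
have $(\Phi,\Phi')(\ell)=(\Phi',\Phi)(0)$. Therefore
\[
\bigl|y-y'+h\,(b_h(y)-b_h(y'))\bigr|=|\Phi(0)-\Phi'(0)|\le\ell.
\]
Squaring, we get $2h\,(y-y')\cdot(b_h(y)-b_h(y'))\le4h^{4/3}$.
\end{proof}

We now pass from mean velocities of atoms to arbitrary measures. The
\textsl{dispersion} of $\sigma\in\PP_c$ is
\[
D(\sigma)=\min_{z\in\R^n}\int|x-z|^p\dd\sigma(x),
\]
and a minimizer is called a \textsl{center} of $\sigma$. There is always a
center in the convex hull of $\spt\sigma$. The function $D^{1/p}$ is the
$W_p$-distance from the set of Dirac masses, so it is $1$-Lipschitz. The next
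result says that the dispersion does not increase to first order.

\begin{prop}
\label{prop:dispersion}
Let $Z,v$ be bounded random vectors, let $\sigma=\law(Z)$, and assume that
\begin{equation}
\label{eq:tangent}
W_p\bigl(\Psi_h\sigma,\law(Z+hv)\bigr)=o(h)\qquad\text{as }h\to0.
\end{equation}
Let $z$ be a center of $\sigma$, and let $v_0\in\R^n$ be such that $v=v_0$
almost surely on $\{Z=z\}$. Then
\[
\E\bigl[J(Z-z)\cdot(v-v_0)\bigr]\le0.
\]
\end{prop}

\begin{proof}
After a translation, $z=0$. Set
\[
\xi=J(Z),\qquad\bar\xi=\E\xi,\qquad m_0=\Prob(Z=0),
\]
and write $\bar\xi=|\bar\xi|\,\omega$ with $|\omega|=1$. We may assume $m_0<1$.
The minimality of $0$ gives $\bar\xi=0$ if $p>1$. If $p=1$, moving the center
in the direction $\omega$ gives $m_0-|\bar\xi|\ge0$. In both cases
$|\bar\xi|\le m_0$. Below, $o(1)$ refers to $N\to\infty$, and $\|\cdot\|_p$ is
the $L^p$ norm of a random vector.

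\medskip
\noindent\textbf{Step 1: the comparison measure.}
For a large integer $N$, choose two finite sets $I_N$ and $I_N'$ of nonzero
vectors, disjoint from each other, as follows.
\begin{itemize}
\item The set $I_N$ has $\lfloor(1-m_0)N\rfloor-1$ points. These sets are
uniformly bounded, and the uniform distribution on $I_N$ converges to the law
of $\xi$ conditioned on $Z\ne0$. If $p=1$, that law lives on the unit sphere,
and we take $I_N$ in the unit sphere.
\item The set $I_N'$ has $\lfloor|\bar\xi|N\rfloor+1$ points, all of the form
$s\omega$ with $0<s\le1/N$.
\end{itemize}
Together they have at most $N$ points, because $|\bar\xi|\le m_0$. Let
$\bar\nu_N$ give mass $1/N$ to each of them, and the remaining mass to the
origin. Then $W_p(\bar\nu_N,\law\xi)\to0$. Let $\nu_N$ be the image of
$\bar\nu_N$ under $y\mapsto y/N$.

For $y\in I_N\cup I_N'$, write $b_y=b_h(y/N)$ for the mean velocity of the
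corresponding atom of $\nu_N$. By Proposition~\ref{prop:exchange}
and~\eqref{eq:tangent}, we can fix $h=h_N\le N^{-2}$ so small that the clusters
of $\nu_N$ are disjoint, the left side of~\eqref{eq:tangent} is at most $h/N$,
and
\begin{equation}
\label{eq:monotone}
(y-y')\cdot(b_y-b_{y'})\le\frac1N\qquad\text{for }y\in I_N,\ y'\in I_N'.
\end{equation}

\medskip
\noindent\textbf{Step 2: the coupling.}
By~\eqref{eq:family} and the gluing lemma, we can realize $(Z,v)$ on one
probability space together with random vectors $Y,w$ such that
\[
\law(Y)=\bar\nu_N,\qquad|w|\le M,\qquad\law(Y/N+hw)=\Psi_h\nu_N,
\]
and
\begin{equation}
\label{eq:coupling}
\bigl\|Z-Y/N+h(v-w)\bigr\|_p\le W_p(\sigma,\nu_N)+h/N.
\end{equation}
The joint law of $(Z,v)$ does not depend on $N$. As the clusters are disjoint,
$\E[w\,|\,Y=y]=b_y$. Since $W_p(\sigma,\nu_N)\le\|Z-Y/N\|_p$, raising
\eqref{eq:coupling} to the power $p$ and using~\eqref{eq:convex} gives
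\begin{equation}
\label{eq:first-order}
\E\bigl[J(Z-Y/N)\cdot(v-w)\bigr]\le o(1).
\end{equation}

\medskip
\noindent\textbf{Step 3: $Y$ is close to $\xi$.}
By~\eqref{eq:coupling} and the triangle inequality,
\begin{align*}
\|Z-Y/N\|_p&\le W_p(\sigma,\nu_N)+O(N^{-2})\\
&\le\|Z-\xi/N\|_p+\tfrac1N\,W_p(\law\xi,\bar\nu_N)+O(N^{-2}).
\end{align*}
Since $\xi=0$ on $\{Z=0\}$, dominated convergence gives
\[
\E|Z-\xi/N|^p=\E|Z|^p-\tfrac pN\,\E|\xi|^2+o(1/N).
\]
On the other hand, $\E|Z-Y/N|^p\ge\E|Z|^p-\frac pN\,\E[\xi\cdot Y]$
by~\eqref{eq:convex}. Hence $\E[\xi\cdot Y]\ge\E|\xi|^2-o(1)$. As
$\E|Y|^2\to\E|\xi|^2$, we conclude that
\begin{equation}
\label{eq:close}
\E|Y-\xi|^2\to0.
\end{equation}

\medskip
\noindent\textbf{Step 4: the limit of~\eqref{eq:first-order}.}
Let $\chi$ be the indicator of the event $\{Y\in I_N'\}$. We claim that
\begin{equation}
\label{eq:directions}
\E\bigl|J(Z-Y/N)-\xi+\chi\omega\bigr|\to0,\qquad
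\E\bigl[\chi\,|v-v_0|\bigr]\to0.
\end{equation}
If $p>1$, this holds because $J$ is continuous and $\E\chi\to|\bar\xi|=0$.

Let $p=1$. Then $|\xi|$ is the indicator of $\{Z\ne0\}$, while $|Y|=1$ on
$\{Y\in I_N\}$ and $|Y|\le1/N$ elsewhere. By~\eqref{eq:close}, the events
$\{Z\ne0\}$ and $\{Y\in I_N\}$ agree up to probability $o(1)$. This gives the
second claim. On $\{Z\ne0\}$ we have
\[
|J(Z-Y/N)-\xi|\le\min\Bigl\{2,\frac2{N|Z|}\Bigr\},
\]
whose integral over this event tends to $0$. On $\{Z=0,\ Y\notin I_N\}$ we have
exactly $J(Z-Y/N)=-\chi\omega$. This proves~\eqref{eq:directions}.

Inserting~\eqref{eq:directions} in~\eqref{eq:first-order}, and
using~\eqref{eq:close} once more, we obtain
\begin{equation}
\label{eq:reduced}
\E[\xi\cdot(v-v_0)]\le
\E[Y\cdot(w-v_0)]-\E[\chi\,\omega\cdot(w-v_0)]+o(1).
\end{equation}

\medskip
\noindent\textbf{Step 5: cancellation.}
The right side of~\eqref{eq:reduced} involves only the mean velocities $b_y$.
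Let $b_*$ be the average of $b_{y'}$ over $y'\in I_N'$. Then
\[
\E[\chi\,\omega\cdot(w-v_0)]=\frac{\#I_N'}N\,\omega\cdot(b_*-v_0)
=\bar\xi\cdot(b_*-v_0)+o(1).
\]
Averaging~\eqref{eq:monotone} over $y'$, and using $|y'|\le1/N$, we get
$y\cdot(b_y-b_*)\le(1+2M)/N$ for $y\in I_N$. Therefore
\begin{align*}
\E[Y\cdot(w-v_0)]&=\frac1N\sum_{y\in I_N}y\cdot(b_y-v_0)+o(1)\\
&\le\frac1N\sum_{y\in I_N}y\cdot(b_*-v_0)+o(1)
=\bar\xi\cdot(b_*-v_0)+o(1).
\end{align*}
So the right side of~\eqref{eq:reduced} is at most $o(1)$, while the left side
does not depend on $N$.
\end{proof}

\section{Persistence of Atoms}
\label{sec:atoms}

In this section $n\ge2$, and $S$ is a semigroup with finite speed
satisfying~\eqref{eq:L}. Let $\mathcal A_k$ be the set of probability measures
supported on at most $k$ points. We first show that $S$ is tangent to
$\mathcal A_k$, by magnifying the evolution near an atom until it becomes
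nonexpansive.

\begin{prop}
\label{prop:tangent}
Let $\mu\in\mathcal A_k$ and $\eps>0$. There are arbitrarily small $\tau>0$ for
which some $\nu\in\mathcal A_k$, supported in the convex hull of
$\spt S_\tau\mu$, satisfies $W_p(S_\tau\mu,\nu)\le\eps\tau$.
\end{prop}

\begin{proof}
Let $\mu\in\PP_R$, and let $M$ be a speed bound for $(R+1,1)$. Fix a free
ultrafilter on $\N$. All limits in $q$ are taken along it, and they exist in
each compact space $(\PP_r,W_p)$.

\medskip
\noindent\textbf{Step 1: blow-up.}
Let $a$ be an atom of $\mu$, of mass $m$, and let $B$ be a closed ball of
positive radius around $a$ containing no other atom. Put $\phi_q(x)=a+x/q$. If
$\eta(B)=m$, let $[\eta]_q$ be the image of $\frac1m\eta|_B$ under
$\phi_q^{-1}$. For $t\in[0,1]$, $0<h\le1-t$, and $\alpha\in\PP_r$, define
\begin{gather*}
\sigma^q_t=[S_{t/q}\mu]_q,\qquad
\beta^q_t=(S_{t/q}\mu)|_{\R^n\setminus B},\\
\Psi^q_{t,h}\alpha
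=\bigl[S_{h/q}\bigl(\beta^q_t+m\,(\phi_q)_\#\alpha\bigr)\bigr]_q.
\end{gather*}
These make sense when $q$ is large, depending on $r$. Indeed, $S$ is applied
only to measures in $\PP_{R+1}$, and all the mass stays within $O(1/q)$ of the
atoms of $\mu$. Moreover,
\[
\sigma^q_t\in\PP_M,\qquad\Psi^q_{t,h}\sigma^q_t=\sigma^q_{t+h},\qquad
W_\infty(\Psi^q_{t,h}\alpha,\alpha)\le Mh.
\]
For $\alpha,\alpha'\in\PP_r$, the two measures to which $S_{h/q}$ is applied
are at distance at most $m^{1/p}q^{-1}W_p(\alpha,\alpha')$.
Proposition~\ref{prop:local}, with the closed ball of radius $(r+M)/q$ around
$a$, then gives for large $q$
\[
W_p(\Psi^q_{t,h}\alpha,\Psi^q_{t,h}\alpha')
\le L_{R+1}(h/q)\,W_p(\alpha,\alpha').
\]
Set $\sigma_t=\lim_q\sigma^q_t$ and
$\Psi_{t,h}\alpha=\lim_q\Psi^q_{t,h}\alpha$. By~\eqref{eq:L} and the lower
semicontinuity of $W_\infty$, the family $(\Psi_{t,h})_h$
satisfies~\eqref{eq:family} for each $t<1$. The last estimate, applied to
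$\sigma_t$ and $\sigma^q_t$, shows that $\Psi_{t,h}\sigma_t=\sigma_{t+h}$. In
particular $W_\infty(\sigma_{t+h},\sigma_t)\le Mh$. Clearly $\sigma_0=\delta_0$.

\medskip
\noindent\textbf{Step 2: $\sigma_1$ is a Dirac mass.}
Let $Z$ be the random path given by Proposition~\ref{prop:paths}, and let $t<1$
be a time at which the conclusions of that proposition hold. Let $z$ be a
center of $\sigma_t$, and let $v_0$ be the value of $\dot Z_t$ on $\{Z_t=z\}$,
or $0$ if this event is null. By dominated convergence,
\eqref{eq:tangent} holds for $(Z_t,\dot Z_t)$ and the family $\Psi_{t,h}$. For
the same reason,
\begin{align*}
D(\sigma_{t+h})&\le\E|Z_{t+h}-z-hv_0|^p\\
&=D(\sigma_t)+ph\,\E\bigl[J(Z_t-z)\cdot(\dot Z_t-v_0)\bigr]+o(h).
\end{align*}
Here we used that $Z_{t+h}-z-hv_0=o(h)$ on $\{Z_t=z\}$. By
Proposition~\ref{prop:dispersion}, the Lipschitz function
$t\mapsto D(\sigma_t)$ has nonpositive derivative almost everywhere. Since
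$D(\sigma_0)=0$, we get $\lim_qD(\sigma^q_1)=D(\sigma_1)=0$.

\medskip
\noindent\textbf{Step 3: conclusion.}
The same ultrafilter was used for each of the finitely many atoms. So there are
arbitrarily large $q$ for which $D(\sigma^q_1)\le\eps^p$ holds at all atoms.
Take $\tau=1/q$, and obtain $\nu$ by collapsing the part of $S_\tau\mu$ near
each atom to a center in the convex hull of its support.
\end{proof}

Tangency gives invariance by an argument of Nagumo type; compare~\cite{AC}.

\begin{prop}
\label{prop:atoms}
Let $\mu=\sum_{i=1}^km_i\delta_{a_i}$, with $m_i>0$ and distinct $a_i$. For
small times,
\[
S_t\mu=\sum_{i=1}^km_i\delta_{a_i(t)},
\]
where $a_i(0)=a_i$ and $|a_i(t)-a_i(s)|\le W_\infty(S_t\mu,S_s\mu)$.
\end{prop}

\begin{proof}
Let $\mu\in\PP_R$, let $M$ be a speed bound for $(R+1,1)$, and let $\Lambda$
bound $L_{R+1}$ on $[0,1]$. Fix $t\le1/M$ and $\eps>0$. Consider the set of
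$s\in[0,t]$ for which there is $\nu\in\mathcal A_k\cap\PP_{R+Ms}$ with
\[
W_p(S_{t-s}\nu,S_t\mu)\le\Lambda\eps s.
\]
This set contains $0$. It is closed, because $\mathcal A_k\cap\PP_{R+1}$ is
compact and $S$ is continuous. Let $s$ be its maximum, with corresponding
measure $\nu$, and suppose $s<t$. Proposition~\ref{prop:tangent} gives
$\tau\in(0,t-s)$ and $\nu'\in\mathcal A_k\cap\PP_{R+M(s+\tau)}$ with
$W_p(S_\tau\nu,\nu')\le\eps\tau$. Then
\[
W_p(S_{t-s-\tau}\nu',S_{t-s}\nu)\le\Lambda\eps\tau,
\]
so $s+\tau$ belongs to the set, a contradiction. Hence $s=t$. Letting
$\eps\to0$, we get $S_t\mu\in\mathcal A_k$.

For small $t$, the closed balls of radius $Mt$ around the $a_i$ are disjoint,
and $S_t\mu$ gives them the masses $m_i$. So each contains exactly one atom
$a_i(t)$. For small $s$ and $t$, a plan between $S_s\mu$ and $S_t\mu$ with
displacement at most $M|t-s|$ must send $a_i(s)$ to $a_i(t)$. This gives the
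last claim.
\end{proof}

\section{Structure of Semigroups with Finite Speed}
\label{sec:structure}

We can now prove the main result. Once atoms are known to persist, the
construction is of the kind used for Lagrangian representations
in~\cite{CSS2,LS}. We give it in full, as we need the exact constants for
every $p$.

\begin{theorem}
\label{thm:structure}
Let $n\ge2$ and $1\le p<\infty$. Let $S$ be a semigroup on $\PP_c$ with finite
speed that satisfies~\eqref{eq:L}. Then there are maps
$X^\mu_t\colon\spt\mu\to\R^n$, for $\mu\in\PP_c$ and $t\ge0$, with the
following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $X^\mu_0=\id$, \ $S_t\mu=(X^\mu_t)_\#\mu$, \ and \
$X^\mu_{t+s}=X^{S_t\mu}_s\circ X^\mu_t$.
\item If $\mu\in\PP_R$ and $x,y\in\spt\mu$, then
\[
|X^\mu_t(x)-X^\mu_t(y)|\le L_R(t)\,|x-y|.
\]
If $M$ is a speed bound for $(R,T)$, then $t\mapsto X^\mu_t(x)$ is
$M$-Lipschitz on $[0,T]$.
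\item If $\mu,\nu\in\PP_R$, then, for every plan $\gamma\in\plan\mu\nu$,
\[
\int|X^\mu_t(x)-X^\nu_t(y)|^p\dd\gamma\le L_R(t)^p\int|x-y|^p\dd\gamma.
\]
\end{enumerate}
In particular, $S$ never splits an atom, and it maps Dirac masses to Dirac
masses.
\end{theorem}

\begin{proof}
For $\mathbf x=(x_1,\dots,x_N)\in(\R^n)^N$, put
\[
\|\mathbf x\|^p=\frac1N\sum_i|x_i|^p,\qquad
\mu_{\mathbf x}=\frac1N\sum_i\delta_{x_i}.
\]
Repetitions are allowed, and we call such measures empirical.

\medskip
\noindent\textbf{Step 1: lifts.}
A lift from $\mathbf x$ is a continuous curve with $\mathbf x(0)=\mathbf x$ and
$\mu_{\mathbf x(t)}=S_t\mu_{\mathbf x}$. By Proposition~\ref{prop:atoms}, a
lift on $[0,t_0]$ has exactly one continuation for a short time, in which each
coordinate follows the atom where it lies. Hence lifts are unique. If
$\mathbf x\in(B_R)^N$ and $M$ is a speed bound for $(R,T)$, the same
proposition bounds the right Dini speed of each coordinate by $M$ before time
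$T$. So the coordinates are $M$-Lipschitz, and a lift on $[0,t_0)$ extends to
$t_0$. Thus the lift exists for all times. We denote it by $P_t\mathbf x$.

By uniqueness, $P$ is a semigroup, and it commutes with permuting the
coordinates and with repeating each of them the same number of times. If
$\mathbf x^k\to\mathbf x$, the lifts from $\mathbf x^k$ are equi-Lipschitz on
$[0,T]$, and every limit point is a lift from $\mathbf x$. So $P_t$ is
continuous.

\medskip
\noindent\textbf{Step 2: $P_t$ is $L_R(t)$-Lipschitz on $(B_R)^N$.}
If $\mathbf a'$ is close enough to a given $\mathbf a$, then $a_i$ is a nearest
point of $\spt\mu_{\mathbf a}$ to $a_i'$ for each $i$. In that case
$W_p(\mu_{\mathbf a},\mu_{\mathbf a'})=\|\mathbf a-\mathbf a'\|$. Fix
$\mathbf x\in(B_R)^N$. By continuity, for all $\mathbf y\in(B_R)^N$ near
$\mathbf x$,
\[
\|P_t\mathbf x-P_t\mathbf y\|
=W_p(S_t\mu_{\mathbf x},S_t\mu_{\mathbf y})
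\le L_R(t)\,\|\mathbf x-\mathbf y\|.
\]
Since $(B_R)^N$ is convex, this pointwise bound implies the global one.

\medskip
\noindent\textbf{Step 3: empirical measures.}
Set $X^{\mu_{\mathbf x}}_t(x_i)=(P_t\mathbf x)_i$. By Step~1, this depends only
on the measure and on the point, and (i) and the bound in time hold. Step~2 is
(iii) for empirical plans. Applied to $\mathbf x$ and to the vector obtained by
exchanging two of its coordinates, it gives the first inequality in (ii).

\medskip
\noindent\textbf{Step 4: general measures.}
Let $\mu_k\to\mu$, with $\mu_k\in\PP_R$ empirical. The maps $X^{\mu_k}$ are
equi-Lipschitz on $[0,T]\times\spt\mu_k$. Extend them to equi-Lipschitz maps on
$[0,T]\times B_R$, and pass to a subsequence converging uniformly to a map $X$.
Let $X'$ be obtained in the same way from a sequence $\nu_k\to\nu$. If empirical
plans $\gamma_k\in\plan{\mu_k}{\nu_k}$ converge to $\gamma$, Step~3 gives
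\begin{equation}
\label{eq:limit}
\int|X_t(x)-X'_t(y)|^p\dd\gamma\le L_R(t)^p\int|x-y|^p\dd\gamma.
\end{equation}
Suppose $\nu=\mu$, and take $\gamma_k$ optimal and empirical, as Birkhoff's
theorem permits. Then $\gamma$ lives on the diagonal, so $X=X'$ on
$[0,T]\times\spt\mu$. The restriction of $X$ to this set is therefore
independent of all choices, and we call it $X^\mu$.

Every plan is a limit of empirical measures on $B_R\times B_R$,
so~\eqref{eq:limit} proves (iii). Every point of $\spt\mu$ is a limit of points
of $\spt\mu_k$, and the measures $S_t\mu_k$ are empirical and converge to
$S_t\mu$. Hence (i) and (ii) pass to the limit too.
\end{proof}

As an illustration outside control theory, consider the relativistic heat
equation
\begin{equation}
\label{eq:rhe}
\partial_t\varrho
=\dive\frac{\varrho\,\nabla\varrho}{\sqrt{\varrho^2+|\nabla\varrho|^2}}.
\end{equation}
Its entropy solutions form a semigroup on the nonnegative functions of
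$L^1\cap L^\infty$. They are continuous in time with values in $L^1$, and solve
the equation in distributions with a flux of modulus at most
$\varrho$~\cite{ACM}. A solution initially supported in $B_r$ is supported in
$B_{r+t}$ at time $t$. Its support is the whole of $B_{r+t}$ if the datum is a
positive multiple of the indicator of $B_r$~\cite{ACMM}.

\begin{corollary}
\label{cor:rhe}
Let $n\ge2$ and $1\le p<\infty$. There is no function
$L\colon[0,\infty)\to[0,\infty)$, with $L(t)\to1$ as $t\to0$, such that
\[
W_p(\varrho(t),\varrho'(t))\le L(t)\,W_p(\varrho(0),\varrho'(0))
\]
for all entropy solutions of~\eqref{eq:rhe} whose data are bounded probability
densities with compact support.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:superposition}, these solutions are $1$-Lipschitz in time
for $W_\infty$. Such an estimate would extend their semigroup, by density, to a
semigroup on $\PP_c$ with finite speed and $L_R\le L$. Apply
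Theorem~\ref{thm:structure}(ii) to the uniform distribution on $B_r$. It gives
$r+t\le L(t)\,r$ for every $r>0$, which is false for $t>0$ and small $r$.
\end{proof}

\section{Reduction to Deterministic Feedbacks}
\label{sec:feedback}

We return to the control system~\eqref{eq:system}. The next result says that,
for convex velocity sets, randomizing the control creates no new semigroup
satisfying~\eqref{eq:L}. No regularity is required of the given measure
control, and no regularity in $\mu$ is claimed for the feedback.

\begin{theorem}
\label{thm:feedback}
Assume~\ref{H1}, \ref{H2}, and~\ref{H3}, and let $n\ge2$ and $1\le p<\infty$.
Let $S$ be a semigroup of trajectories of a measure control, and suppose that
it satisfies~\eqref{eq:L}. Then Theorem~\ref{thm:structure} applies, and each
curve $t\mapsto X^\mu_t(x)$ solves~\eqref{eq:system} for some measurable
control. Moreover, $S$ is a semigroup of trajectories of a deterministic
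measure control.
\end{theorem}

\begin{proof}
The semigroup has finite speed by Proposition~\ref{prop:speed}. Let $M$ be a
speed bound for $(R,1)$. We claim that
\begin{equation}
\label{eq:inclusion}
\dist\Bigl(\frac{X^\mu_h(x)-x}h,\,F(x)\Bigr)\le L_fMh
\end{equation}
for $\mu\in\PP_R$, $x\in\spt\mu$, and $0<h\le1$.

Let $\mu$ be empirical. Atoms that meet stay together, so there are finitely
many meeting times. Away from them, use in~\eqref{eq:weak} test functions that
are linear near one atom and vanish near the others. This gives
\[
\partial_tX^\mu_t(x)=b[S_t\mu]\bigl(X^\mu_t(x)\bigr)
\in F\bigl(X^\mu_t(x)\bigr)\qquad\text{for a.e. }t.
\]
The last set lies within distance $L_fMt$ of the convex set $F(x)$, and
\eqref{eq:inclusion} follows by integration. The general case follows from the
approximation in Step~4 of the proof of Theorem~\ref{thm:structure}.

By the Kuratowski--Ryll-Nardzewski selection theorem, there is a Borel map
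$\Gamma$, from the graph of $F$ to $U$, with $f(x,\Gamma(x,v))=v$.
By~\eqref{eq:inclusion} and Theorem~\ref{thm:structure}(i), the derivative of
$t\mapsto X^\mu_t(x)$ belongs to $F(X^\mu_t(x))$ whenever it exists. Applying
$\Gamma$ gives the required measurable control.

If the quotients $(X^\mu_h-\id)/h$ converge in $L^2(\mu)$ as $h\to0^+$, call
the limit $c[\mu]$. By~\eqref{eq:inclusion}, $c[\mu](x)\in F(x)$ for
$\mu$-a.e.\ $x$, and we choose a Borel map $\kappa[\mu]$ equal to
$\Gamma(x,c[\mu](x))$ almost everywhere. For all other $\mu$, let $\kappa[\mu]$
be constant.

The curve $t\mapsto X^\mu_t$ is locally Lipschitz in the Hilbert space
$L^2(\mu)$, hence differentiable at almost every $t$. We have
\[
\frac{X^\mu_{t+h}-X^\mu_t}h=\frac{X^{S_t\mu}_h-\id}h\circ X^\mu_t,
\]
and composition with $X^\mu_t$ is an isometry of $L^2(S_t\mu)$ into
$L^2(\mu)$. So at those times $c[S_t\mu]$ exists and
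$\partial_tX^\mu_t=c[S_t\mu]\circ X^\mu_t$. Differentiating
$\int g(X^\mu_t)\dd\mu$ gives~\eqref{eq:weak} for the measure control
$\mu\mapsto(\id,\kappa[\mu])_\#\mu$.
\end{proof}

\section{Characterization of Well-Posedness}
\label{sec:generation}

A sufficient condition for a measure control to generate a quasi-contractive
semigroup, with $p=1$, is given in~\cite[Theorem~5]{GGP}. For continuous
measure controls we can now give one that is also necessary. We use the
following existence result: under~\ref{H1} and~\ref{H2}, a continuous measure
control has a trajectory on $[0,T]$ from every datum in $\PP_c$, for every $T$.
This is~\cite[Theorem~3.1]{P}, in the form stated in~\cite[Theorem~1]{GGP},
applied to the field $\mu\mapsto(x,f(x,u))_\#\tilde u[\mu]$.

\begin{theorem}
\label{thm:generation}
Assume~\ref{H1} and~\ref{H2}, and let $n\ge2$ and $1\le p<\infty$. For a
continuous measure control $\tilde u$, the following are equivalent.
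\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a quasi-contractive semigroup of trajectories of $\tilde u$.
\item For every $R>0$ there is $K$ such that, for all $\mu,\nu\in\PP_R$ and all
$\gamma\in\plan\mu\nu$,
\begin{equation}
\label{eq:dissipative}
\int J(x-y)\cdot\bigl(b[\mu](x)-b[\nu](y)\bigr)\dd\gamma
\le K\int|x-y|^p\dd\gamma.
\end{equation}
\end{enumerate}
When they hold, $\tilde u$ has exactly one trajectory from each datum in
$\PP_c$.
\end{theorem}

\begin{proof}
\textbf{Step 1: (a) implies (b) for finitely supported plans.}
Theorem~\ref{thm:structure} applies by Proposition~\ref{prop:speed}. Let $a$ be
an atom of a finitely supported $\mu$. Use in~\eqref{eq:weak} test functions
that are linear near $a$ and vanish near the other atoms. The right side is
continuous in time, so $t\mapsto X^\mu_t(a)$ has right derivative $b[\mu](a)$
at $t=0$. Choose $K$ with $L_R(t)\le e^{Kt}$ on $[0,1]$.
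By~\eqref{eq:convex} and Theorem~\ref{thm:structure}(iii),
\[
p\int J(x-y)\cdot\bigl(X^\mu_t(x)-x-X^\nu_t(y)+y\bigr)\dd\gamma
\le(e^{pKt}-1)\int|x-y|^p\dd\gamma.
\]
Dividing by $pt$ and letting $t\to0$ gives~\eqref{eq:dissipative}.

\medskip
\noindent\textbf{Step 2: general plans.}
Choose Borel maps $\pi_k\colon B_R\to B_R$ with finite range and
$|\pi_k(x)-x|\le1/k$. Let $\mu_k=(\pi_k)_\#\mu$ and $\nu_k=(\pi_k)_\#\nu$. For
every continuous vector field $G$, the continuity of $\tilde u$ gives
\[
\int G(\pi_k(x))\cdot b[\mu_k](\pi_k(x))\dd\mu
=\int G(x)\cdot f(x,u)\dd\tilde u[\mu_k]
\longrightarrow\int G\cdot b[\mu]\dd\mu.
\]
So the uniformly bounded functions $b[\mu_k]\circ\pi_k$ converge to $b[\mu]$
weakly in $L^2(\mu)$, and hence weakly in $L^2(\gamma)$. The same holds for
$\nu$. Moreover, $J(\pi_k(x)-\pi_k(y))\to J(x-y)$ boundedly at every point,
including those with $x=y$, and hence strongly in $L^2(\gamma)$. We may thus
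pass to the limit in~\eqref{eq:dissipative}, written for
$(\pi_k\times\pi_k)_\#\gamma$.

\medskip
\noindent\textbf{Step 3: (b) implies uniqueness and (a).}
Let $\mu_t,\nu_t$ be trajectories on $[0,T]$ with data in $\PP_R$. By
Proposition~\ref{prop:speed}, they stay in $\PP_{R'}$ with $R'=(1+R)e^{CT}$.
Let $K$ be the constant of (b) for $R'$. Since $t\mapsto\tilde u[\mu_t]$ is
continuous, disintegrating $\mathrm dt\otimes\tilde u[\mu_t]$ gives a version
of $b[\mu_t](x)$ that is Borel in $(t,x)$. The same holds for $\nu_t$. By
Theorem~\ref{thm:superposition}, the trajectories are the laws of random paths
with
\[
\dot Z_t=b[\mu_t](Z_t),\qquad\dot Z'_t=b[\nu_t](Z'_t).
\]
Glue them so that $(Z_0,Z_0')$ is optimal for $W_p$. Every Lipschitz curve $d$
satisfies $\frac{\mathrm d}{\mathrm dt}|d|^p=pJ(d)\cdot\dot d$ almost
everywhere, also for $p=1$. Hence~\eqref{eq:dissipative}, applied to the law of
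$(Z_t,Z'_t)$, gives
\[
\frac{\mathrm d}{\mathrm dt}\E|Z_t-Z'_t|^p\le pK\,\E|Z_t-Z'_t|^p.
\]
Therefore $W_p(\mu_t,\nu_t)\le e^{Kt}W_p(\mu_0,\nu_0)$. Trajectories exist and
are unique, so they form a semigroup, and it is quasi-contractive.
\end{proof}

\begin{remark}
In~\cite[Section~5]{P}, uniqueness of the semigroup is obtained by prescribing
a \textsl{Dirac germ}, that is, the short-time evolution of finite sums of
Dirac masses. For $n\ge2$ and continuous measure controls,
Theorem~\ref{thm:generation} shows that no such choice is available: the
existence of one quasi-contractive semigroup already excludes every other
trajectory.
\end{remark}

\section{Sharpness of the Assumptions}
\label{sec:sharp}

Some restriction on the speed is needed, since the heat semigroup is
nonexpansive for every $W_p$. We now discuss the dimension, the
condition~\eqref{eq:L}, and the norm.

Let $\alpha$ be a compactly supported positive measure on $\R$, of mass
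$m\le1$. Let $Q_\alpha$ be its quantile function, the nondecreasing map that
pushes the Lebesgue measure of $(0,m)$ to $\alpha$. Define $\Theta_t\alpha$ by
\[
Q_{\Theta_t\alpha}(s)=Q_\alpha(s)+ts.
\]
This is a finite-speed diffusion of the kind considered in~\cite[Section~7]{P}.
It is a semigroup with speed at most $1$. It preserves the distance
$W_p(\alpha,\alpha')=\|Q_\alpha-Q_{\alpha'}\|_{L^p}$ between measures of equal
mass, and it spreads $\delta_0$ uniformly over $[0,t]$. So
Theorem~\ref{thm:structure} is false for $n=1$. In higher dimension we use
$\Theta$ on a line that attracts all the mass.

\begin{theorem}
\label{thm:sharp}
Let $n\ge2$ and $0<\eps\le1$. There is a semigroup $S$ of trajectories of a
measure control for the system $\dot x=u$, $|u|\le1/\eps$, such that
$S_t\delta_0$ is the uniform distribution on a segment of length $t$, and
\begin{equation}
\label{eq:sharp}
W_1(S_t\mu,S_t\nu)\le(1+\eps)\,W_1(\mu,\nu)
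\qquad\text{for all }t\ge0,\ \mu,\nu\in\PP_c.
\end{equation}
Moreover, $S$ is nonexpansive for the distance $W_1$ built on the norm
$|r|+|y|$ of $(r,y)\in\R\times\R^{n-1}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: inserting an atom.}
If $\alpha$ has mass $m$ and $m+\theta\le1$, then
\begin{equation}
\label{eq:insertion}
W_1\bigl(\Theta_t(\alpha+\theta\delta_r),\,
\Theta_t\alpha+\theta\delta_r\bigr)\le\theta t.
\end{equation}
Indeed, put $s_0=\alpha((-\infty,r))$. The inserted atom occupies the quantiles
in $(s_0,s_0+\theta)$. It leaves the velocities of the lower quantiles of
$\alpha$ unchanged, and increases the others by $\theta$. The resulting plan
costs
\[
t\int_{s_0}^{s_0+\theta}s\dd s+t\theta(m-s_0)
=t\theta\Bigl(m+\frac\theta2\Bigr)\le\theta t.
\]

\medskip
\noindent\textbf{Step 2: the evolution.}
Let $\mathcal D$ be the class of compactly supported positive measures of mass
at most $1$ whose part outside the axis $\{y=0\}$ is finitely supported. An
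atom at $(r,y)$, $y\ne0$, moves straight to $(r,0)$ with speed $1/\eps$. At the
arrival time $\eps|y|$, it is added to the measure on the axis. Between
arrivals, the measure on the axis evolves by $\Theta$. This defines a semigroup
$S$ on $\mathcal D$ with speed at most $1/\eps$, and $S_t\delta_0$ is as
claimed.

\medskip
\noindent\textbf{Step 3: moving one atom.}
Let $\mu=\beta+\theta\delta_x$ and $\nu=\beta+\theta\delta_{x'}$ be in
$\mathcal D$, with $x=(r,y)$ and $x'=(r',y')$. Suppose that the arrival times
satisfy $\tau=\eps|y|\le\tau'=\eps|y'|$. Let $x(t)$ and $x'(t)$ be the straight
paths, stopped on the axis. Thus $x(t)=(r,y-\Pi_ty)$, where $\Pi_t$ is the
projection onto the ball of radius $t/\eps$. The map $\id-\Pi_t$ is
nonexpansive, so $|x(t)-x'(t)|\le|x-x'|$.

We have $S_t\nu=S_t\beta+\theta\delta_{x'(t)}$ for $t\le\tau'$, and
$S_t\mu=S_t\beta+\theta\delta_{x(t)}$ for $t\le\tau$. Recall that $W_1$ depends
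only on the difference of the two measures. After time $\tau$, the measures
$S_t\mu$ and $S_t\beta+\theta\delta_{x(t)}$ differ only on the axis, and
arrivals do not change their distance. Between arrivals, this distance grows at
rate at most $\theta$, by~\eqref{eq:insertion} and because $\Theta$ is
isometric. Hence, for $t\le\tau'$,
\begin{equation}
\label{eq:one-atom}
W_1(S_t\mu,S_t\nu)\le\theta\bigl(|x(t)-x'(t)|+(t-\tau)_+\bigr).
\end{equation}
As $\tau'-\tau\le\eps|x-x'|$, the right side is at most
$(1+\eps)\theta|x-x'|$. From time $\tau'$ on, $S_t\mu$ and $S_t\nu$ differ only
on the axis, and their distance is constant.

The estimate~\eqref{eq:one-atom} also holds for the norm $|r|+|y|$. In that
case, the bracket is at most $|r-r'|+|y-y'|$ for $t\le\tau$. For
$\tau\le t\le\tau'$ it equals
\[
|r-r'|+\frac{\tau'-t}\eps+(t-\tau)
\le|r-r'|+\frac{\tau'-\tau}\eps\le|r-r'|+|y-y'|.
\]

\medskip
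\noindent\textbf{Step 4: extension.}
For finitely supported $\mu,\nu\in\PP_c$, move the pieces of an optimal plan
one at a time. Step~3 gives~\eqref{eq:sharp}, and nonexpansiveness for the
second norm. If two measures of equal mass in $\mathcal D$ differ only on the
axis, their distance is preserved by $S$. So both estimates extend to
$\mathcal D\cap\PP_c$ by approximation. By density, $S$ extends to a semigroup
on $\PP_c$ with the same estimates and the same speed bound.

Finally, for $\mu\in\PP_c$, choose $\gamma_h\in\plan\mu{S_h\mu}$ concentrated
on $\{|x'-x|\le h/\eps\}$. Let $\tilde u[\mu]$ be a narrow limit point, as
$h\to0$, of $\bigl(x,\frac{x'-x}h\bigr)_\#\gamma_h$. By Taylor's formula,
\eqref{eq:weak} holds whenever the Lipschitz function
$t\mapsto\int g\dd S_t\mu$ is differentiable.
\end{proof}

\begin{remark}
For $p=1$, the number $1$ in~\eqref{eq:L} therefore cannot be increased, and
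the Euclidean norm cannot be replaced by an arbitrary one. For the norm
$|r|+|y|$, a detour of width $\rho$ around the axis costs order $\rho$, whereas
Proposition~\ref{prop:exchange} uses that it costs order $\rho^2$. We have not
proved that the threshold is exact for $p>1$, and the case $p=\infty$ of
Theorem~\ref{thm:structure} is not treated here.
\end{remark}

\appendix
\section{Wasserstein Distances and Random Paths}
\label{sec:appendix}

For compactly supported positive measures of equal mass, $W_p^p(\mu,\nu)$ is
the minimum of $\int|x-y|^p\dd\gamma$ over $\gamma\in\plan\mu\nu$. Likewise,
$W_\infty(\mu,\nu)$ is the minimum of the $\gamma$-essential supremum of
$|x-y|$. For $p<\infty$, the space $(\PP_R,W_p)$ is compact and carries the
narrow topology, and $W_\infty$ is lower semicontinuous on it. The gluing lemma
says that two joint laws with a common marginal can be realized on one
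probability space. We refer to~\cite{AGS} for background, and in particular to
\cite[Theorem~8.2.1]{AGS} for the next statement.

\begin{theorem}[Superposition principle]
\label{thm:superposition}
Let $\mu_t$, $t\in[0,T]$, be a narrowly continuous curve of probability
measures solving $\partial_t\mu_t+\dive(v\mu_t)=0$, where $v$ is Borel and
$\int_0^T\!\int|v|^2\dd\mu_t\dd t<\infty$. Then there is a random absolutely
continuous path $Z$ with $\law(Z_t)=\mu_t$ for all $t$ and, almost surely,
$\dot Z_t=v(t,Z_t)$ for a.e.\ $t$.
\end{theorem}

We also used two elementary facts.

\begin{prop}
\label{prop:local}
Let $\mu,\nu\in\PP_c$, and let $G_1,\dots,G_k$ be disjoint bounded Borel sets
such that $\mu(G_i)=\nu(G_i)$ and
$\dist(G_i,\spt\nu\setminus G_i)\ge\diam G_i$. Then
\[
\sum_iW_p^p(\mu|_{G_i},\nu|_{G_i})\le W_p^p(\mu,\nu).
\]
\end{prop}

\begin{proof}
Let $\gamma$ be optimal, and put
$\theta_i=\gamma(G_i\times(\R^n\setminus G_i))$. The restriction of $\gamma$ to
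$G_i\times G_i$ leaves unmatched a mass $\theta_i$ of each of $\mu|_{G_i}$ and
$\nu|_{G_i}$. Matching these remainders costs at most $\theta_i(\diam G_i)^p$.
This does not exceed the cost of $\gamma$ on $G_i\times(\R^n\setminus G_i)$. So
the $i$-th term is at most the cost of $\gamma$ on $G_i\times\R^n$, and we sum
over $i$.
\end{proof}

\begin{prop}
\label{prop:paths}
Let $\sigma_t\in\PP_c$, $t\in[0,1]$, satisfy
$W_\infty(\sigma_t,\sigma_s)\le M|t-s|$. Then there is a random $M$-Lipschitz
path $Z$ with $\law(Z_t)=\sigma_t$ for all $t$. For almost every $t$, the
derivative $\dot Z_t$ exists almost surely and, for every $z\in\R^n$, it is
almost surely constant on $\{Z_t=z\}$.
\end{prop}

\begin{proof}
Glue $W_\infty$-optimal plans between consecutive dyadic times of a given
order, and interpolate linearly. The resulting laws live on one compact set of
$M$-Lipschitz paths. Any limit point has the marginals $\sigma_t$ at dyadic
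times, and hence at all times.

Let $Z'$ be an independent copy of $Z$. A Lipschitz curve is differentiable
almost everywhere, and its derivative vanishes almost everywhere on its zero
set. By Fubini's theorem, for almost every $t$ the derivative $\dot Z_t$ exists
almost surely and
\[
\Prob\bigl(Z_t=Z'_t,\ \dot Z_t\ne\dot Z'_t\bigr)=0.
\]
If $\Prob(Z_t=z)>0$, two independent samples of the law of $\dot Z_t$
conditioned on $Z_t=z$ thus agree almost surely. So this law is a Dirac mass.
\end{proof}

\end{document}
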